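# How Many Directions Must Be Tried? Tight Budgets for Oracle Assisted Robust Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex robust program whose uncertainty set is spanned by $N$ directions in $\mathbb R^p$ has the same value on some $p+1$ of them. Oracle assisted methods look for such directions by solving restricted programs and reacting to the solutions. We determine the budget this search requires. When $k$ directions suffice and $N\ge4kp$, every such method needs $\Omega(kp\log(N/kp))$ directions on some robust linear program, even to recover one percent of the robust value. This holds for randomized methods with unlimited computation. A simple randomized rule recovers the exact value with a matching budget. For $k\le p/3$ and $\ell\le\ln(N/kp)$, we also show that the optimal budget with $k(\ell-1)$ solves is $\Theta(kp\,\ell\,(N/kp)^{1/\ell})$.

## 1 Introduction

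Chumpitaz-Flores, Duong, Borrero and Hua [2026] build an uncertainty set from a dictionary one atom at a time. Their Algorithm 1 solves the current robust program, records the direction that the solution reveals, and adds the atom that best covers the recorded directions. They prove a $1-1/e$ guarantee for coverage of a fixed set of directions and certify the remaining value gap afterwards. Neither result says how large the budget must be for the gap to close. This paper asks: if $k$ atoms recover the robust value, how many does the best selection rule need?

Our lower bound uses the neighborliness of the moment curve [Gale, 1963]. Our algorithm draws on random sampling for linear programming [Clarkson, 1995; Brise and Gärtner, 2011] and on online covering [Alon et al., 2009; Dasgupta et al., 2019]. Appendix A compares the results.

**Contributions.**

- **Conceptually:** We separate the size of a good design from the budget needed to find one. In the worst case, the first is at most $p+1$ and the second is $\Theta(p^2\log(N/p^2))$.
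- **Technically:** We construct robust linear programs on which $k$ searches must be carried out in sequence. Each bit of each search costs $\Omega(p)$ atoms on average, although all the searches share the same $p$ coordinates.
- **Algorithmically:** We give a rule that never removes an atom and matches the lower bounds up to absolute constants, with or without a limit on the number of solves.

## 2 Problem Setup and Performance Gap

### 2.1 Affine Robust Optimization

Let $\mathcal D=\{d_1,\dots,d_N\}\subset\mathbb R^p$ and $d_0=0$. A *design* is a set $S\subseteq[N]$, and $S_0=S\cup\{0\}$. We absorb the radius of the uncertainty set into $q$ and write
$$\Phi_S(x)=b(x)+\max_{i\in S_0}\langle d_i,q(x)\rangle,\qquad V(S)=\min_{x\in X}\Phi_S(x).$$

**Assumption 2.1 (Convexity).** The set $X$ is nonempty, compact and convex, $b$ is continuous and convex, and $q$ is affine.

The value $V$ is monotone in $S$. An instance is *$k$-sparse* if $V(S^\star)=V([N])$ for some $S^\star$ with $|S^\star|\le k$.

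A *solve* on $S$ returns $V(S)$ and a minimizer $x_S$. Ties are broken so that the revealed direction $s_S=q(x_S)$ is lexicographically least. Put $z_S=\max_{i\in S_0}\langle d_i,s_S\rangle$ and $y_S=(s_S,z_S)$. Atom $i$ is *violated* if $\langle d_i,s_S\rangle>z_S$, so atoms of $S$ are never violated. The following facts are standard and are proved in Appendix C.1.

**Proposition 2.2 (Bases and violations).**

(a) Every design $S$ contains a set $T$, called a basis, with $|T|\le p+1$ and $y_{T'}=y_S$ whenever $T\subseteq T'\subseteq S$. In particular, every instance is $(p+1)$-sparse.

(b) If $V(S)<V(S^\star)$, then the solve on $S$ violates an atom of $S^\star$.

### 2.2 Oracle Assisted Procedures

**Definition 2.3.** A *procedure* knows $\mathcal D,b,q,k$ and has access to $X$ only through solves. It chooses designs adaptively, with randomness and unlimited computation, and then outputs a design. It has *budget* $B$ if the designs that it solves or outputs contain at most $B$ distinct atoms in total.

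The designs need not be nested. If they are, the budget is the size of the final design, as in the source paper. Pessimization over the full dictionary is free, since it depends only on $\mathcal D$ and $s_S$.

Let $\mathsf B(p,N,k,R)$ be the least $B$ with the following property. For every dictionary of $N$ atoms in $\mathbb R^p$, some procedure with budget $B$ and at most $R$ solves achieves $V(S)=V([N])$ with probability at least $4/5$ on every $k$-sparse instance. Throughout,
$$\nu=\frac{N}{kp}.$$

### 2.3 The Gap of the Greedy Rules

The source paper's two greedy rules are procedures in this sense. Let $\mathcal T$ be the set of directions revealed so far. The *deficit* of a direction $s$ is $\max_{i\in[N]_0}\langle d_i,s\rangle-\max_{i\in S_0}\langle d_i,s\rangle$. Greedy Coverage adds the atom that minimizes the resulting average deficit on $\mathcal T$. Greedy MaxGap minimizes the largest deficit.

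**Proposition 2.4 (Greedy can need every atom).** There is a $1$-sparse instance with $p=2$ and $V(\emptyset)=0<V([N])$ on which both rules, with budget $B$, obtain at most $(B/N)\,V([N])$.

*Proof.* Take $d_i=3^{-i}(1,i)$, $X=[0,N]$, $q(x)=(-x,1)$ and $b(x)=4^{-N}x$. Then $\langle d_i,q(x)\rangle=3^{-i}(i-x)$. So $\Phi_S$ strictly decreases up to $\max S_0$ and strictly increases afterwards. Hence $V(S)=4^{-N}\max S_0$, and $\{N\}$ attains the full value.

For an integer $0\le t<N$, the unique best atom for $q(t)$ is $t+1$. If $S=\{1,\dots,t\}$ and $\mathcal T=\{q(0),\dots,q(t)\}$, only $q(t)$ has a positive deficit, so both rules add $t+1$. Induction finishes the proof. ∎

## 3 Lower Bounds for Every Selection Rule

### 3.1 Main Result

**Theorem 3.1 (Budget lower bound).** Let $1\le k\le p/3$, $\nu\ge4$ and $0<\gamma<1$. There are a dictionary of $N$ unit vectors in $\mathbb R^p$ and a finite family of $k$-sparse instances with the following properties.

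In each instance, $X\subset\mathbb R^{p+1}$ is a polytope, $b$ and $q$ are fixed coordinate projections, every $\Phi_S$ has a unique minimizer, and $0<V(\emptyset)<V([N])=1$.

On a uniformly random instance, the output $S$ of any procedure with budget $B$ satisfies:

(a) If $B\le\frac1{180}\,kp\ln\nu$, then $\mathbb P(V(S)>\gamma)\le\nu^{-k/4}$, whatever the number of solves.

(b) Let $\ell$ be an integer with $1\le\ell\le\ln\nu$. If the procedure makes at most $k(\ell-1)$ solves and $B\le10^{-6}\,kp\,\ell\,\nu^{1/\ell}$, then $\mathbb P(V(S)>\gamma)\le e^{-k\ell/4}$.

*Sketch (Full proof in App. C.4).* We hide one atom in each of $k$ arcs of the moment curve, and the value stays below $\gamma$ until all are selected. A solve returns a polynomial that is positive near the first missing atom, except for double roots at selected atoms. Only after $\Omega(p)$ atoms have been selected in that region must the polynomial retreat to a smaller one. A counting argument bounds the information gained from these retreats. ∎

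### 3.2 The Hard Instances

Let $h=\lceil p/2\rceil-k$, and let $n$ be the largest power of two with $kn\le N$. Then
$$p/6\le h\le p/2,\qquad 2(h+k)-2\le p-1,\qquad n/h\ge\nu.\tag{1}$$

**Dictionary.** Let $d_i$ be $(1,i,\dots,i^{p-1})$ scaled to unit length. Identify each $f\in\mathbb R^p$ with a polynomial of degree less than $p$. Then $\langle d_i,f\rangle$ has the sign of $f(i)$.

**Hidden atoms.** For $j\in[k]$, let $G_j=\{(j-1)n+1,\dots,jn\}$. Instances are indexed by $\theta\in G_1\times\dots\times G_k$, which we also regard as a set of $k$ atoms.

**Windows.** The *blocks* of $G_j$ are $G_j$ and the intervals obtained from it by repeated halving. Starting from $G_j$, remove the half that does not contain $\theta_j$, one point at a time, beginning at its outer end. Repeat on the remaining half. This gives a chain of intervals from $G_j$ down to $\{\theta_j\}$, which we call the *windows* of group $j$. Every block $I\ni\theta_j$ is a window, and the chain down to $I$ depends only on $I$.

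**Pieces.** A *piece of group $j$* is a triple $a=(j,W,A)$, where $W=\{u,\dots,v\}$ is a window of group $j$, $A\subseteq W\setminus\{\theta_j\}$ and $|A|<h$. Its polynomial and rank are
$$f_a(\tau)=(\tau-u+1)(v+1-\tau)\prod_{i\in A}(\tau-i)^2\prod_{j'<j}(\tau-\theta_{j'})^2,\qquad \operatorname{rk}(a)=(jn-|W|)h+|A|.$$
By (1), $f_a\in\mathbb R^p$. On the integers, $f_a$ is positive exactly on $W\setminus A$. It vanishes on $A$, at the two neighbors of $W$, and at $\theta_1,\dots,\theta_{j-1}$.

The rank orders pieces by group, then by decreasing window size, then by $|A|$. We add a last piece $\top$ with $f_\top=0$ and the largest rank, $knh$.

**Feasible set.** For a large number $M$, common to all $\theta$, put
$$x_a=\big(M^{\operatorname{rk}(a)-knh},\ Mf_a\big),\qquad X_\theta=\operatorname{conv}\{x_a: a\text{ a piece}\}.$$
Let $b$ be the first coordinate and $q$ the remaining $p$ coordinates.

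Each design $S$ determines a piece $a(S)$. If $\theta\subseteq S$, set $a(S)=\top$. Otherwise let $j$ be the first index with $\theta_j\notin S$, let $W$ be the largest window of group $j$ with $|S\cap W|<h$, and set $a(S)=(j,W,S\cap W)$.

**Proposition 3.2 (What a solve returns).** If $M$ is large enough, then for all $\theta$ and $S$ the unique minimizer of $\Phi_S$ on $X_\theta$ is $x_{a(S)}$. Moreover, $V(S)=1$ if $\theta\subseteq S$, and $0<V(S)\le\gamma$ otherwise.

**Proposition 3.3 (Search bound).** Let $\theta$ be uniformly random. Suppose a procedure has budget $B$ and makes at most $R\le\infty$ solves. The probability $P$ that its output contains $\theta$ satisfies, for every real $H$ with $h\le H<n$,
$$P^2\le e^{3B/H}\Big(\frac{400H}{h}\Big)^{\min\{R,\,2B/h\}}\Big(\frac Hn\Big)^k.$$

The proofs are in Appendices C.2 and C.3.

## 4 Countdown Selection Algorithm

### 4.1 The Selection Rule

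The rule ignores the size of a violation. It admits an atom once that atom has been violated a randomly chosen number of times.

**Algorithm 1: Countdown selection**

1. **Input:** $k$, an integer $L\ge0$ and a real $\beta>1$.
2. Draw independent counters $\xi_i\in\{0,\dots,L\}$ with $\mathbb P(\xi_i\le t)=\beta^{t-L}$ for $0\le t\le L$.
3. Repeat $kL$ times: solve on the set of atoms whose counter is zero, then decrease the counter of every violated atom by one.
4. **Output:** the set $S$ of atoms whose counter is zero.

Selected atoms are never violated, so the designs are nested.

### 4.2 Optimality Guarantees

**Theorem 4.1 (Budget of countdown selection).** On every $k$-sparse instance, Algorithm 1 always returns a design with $V(S)=V([N])$, and
$$\mathbb E|S|\le N\beta^{-L}+\beta(p+1)kL.$$
In particular, for $\nu>1$, $L=\ell-1$ and $\beta=\nu^{1/\ell}$, it makes $k(\ell-1)$ solves and $\mathbb E|S|\le k(p+1)\,\ell\,\nu^{1/\ell}$.

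*Sketch (Full proof in App. C.5).* Until the value is recovered, each solve decreases a counter in $S^\star$. At most $(p+1)kL$ atoms have the property that withholding them changes the run. Apart from the initial sample, an atom is at most $\beta$ times as likely to be admitted as to have this property. ∎

**Corollary 4.2 (Optimal budget).** Let $p\ge3$, $1\le k\le p+1$ and $\nu\ge4$. Then
$$\mathsf B(p,N,k,\infty)=\Theta(kp\ln\nu).$$
If also $k\le p/3$ and $\ell$ is an integer with $1\le\ell\le\ln\nu$, then
$$\mathsf B\big(p,N,k,k(\ell-1)\big)=\Theta\big(kp\,\ell\,\nu^{1/\ell}\big).$$
All implied constants are absolute.

## 5 Discussion

**How far can the greedy method be improved?** Changing the selection rule lowers the worst case budget from $N$ to $\Theta(kp\ln\nu)$, and no rule does better. This is consistent with the $1-1/e$ guarantee, which concerns directions that are already known. The obstacle here is missing information, so exact maximization of coverage would not remove it.

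**When is a budget much smaller than $N$ possible?** It is possible once $N\gg kp$. At $N=4kp$, every procedure needs a constant fraction of the dictionary on some instance, although a fraction $1/(4p)$ would suffice.

**Does it help to discard atoms?** Theorem 3.1 already allows this, and part (b) also constrains individual designs. A run with $k(\ell-1)$ solves involves at most $k\ell$ designs. The bound therefore applies whenever each design has at most $10^{-6}p\,\nu^{1/\ell}$ atoms.

## 6 Conclusions

Finding a sparse design through restricted solves costs a factor $\Theta(p\log(N/kp))$ more atoms than the design contains. Countdown selection attains this cost. It remains open to determine the optimal budget at a prescribed additive accuracy on well scaled instances.

## A Related Work

### A.1 Random Sampling for Linear Programming

Clarkson's [1995] reweighting algorithm draws $O(p^2)$ fresh constraints in each of $O(p\log N)$ rounds, for a budget of $O(p^3\log N)$. Assadi et al. [2019] use larger multipliers to trade rounds for sample size.

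Brise and Gärtner [2011] keep one initial sample and repeatedly add all violated constraints, which gives budget $O(p\sqrt N)$. This is essentially Algorithm 1 with $L=1$. We borrow their idea of applying the sampling lemma of Gärtner and Welzl [2001] to a whole run, and extend it to every $L$.

Chan and Chen [2007] and Assadi et al. [2019] prove lower bounds relating passes to memory for planar linear programs in streaming models. In our different model, the number of solves needed for a given exponent of $N$ grows linearly with the dimension.

### A.2 Online Covering

By Proposition 2.2(b), selection can be treated as an online hitting set problem with $N^{O(p)}$ possible sets. The algorithm of Alon et al. [2009] then gives budget $O(kp\log^2N)$. Dasgupta et al. [2019] combine weight doubling with fixed random thresholds to teach a black-box learner, and our counters are a form of that device. Theorem 4.1 avoids the union bound in their analysis, which is what makes it tight.

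Lower bounds for online covering appear in Alon et al. [2009], Korman [2004] and Even and Smorodinsky [2014]. Hiding a target behind repeated halving is familiar from that literature. There the adversary may present any set of the system. Here every set must come from the unique optimum of one linear program, fixed in advance. We know of no earlier lower bound quadratic in $p$ for all selection rules.

## B Scope and Limitations

Theorem 3.1 concerns access through solves. A method that reads a description of $X$ can solve the full program and extract a basis.

The hard polytopes have many vertices and are badly scaled. Their value gap is large relative to $V([N])$, but tiny relative to $\max_{x\in X}\|q(x)\|$.

Theorem 4.1 uses convexity and consistent tie-breaking. We prove the tradeoff with the number of solves optimal only for $k\le p/3$. The constants are not optimized.

## C Proof of Theorems

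### C.1 Proof of Proposition 2.2

(a) The function $g(s)=\min\{b(x):x\in X,\ q(x)=s\}$ is convex on $q(X)$. Order $Y=q(X)\times[0,\infty)$ lexicographically by $(g(s)+z,\,s)$. Then $y_S$ is the least point of $Y$ in the halfspaces $\{\langle d_i,s\rangle\le z\}$, $i\in S$, and $V(S)=g(s_S)+z_S$.

The set $C$ of points of $Y$ that strictly precede $y_S$ is convex. Indeed, a proper convex combination of two such points has objective at most $V(S)$. If equality holds, both points have objective $V(S)$. Their directions, and hence the combined direction, then precede $s_S$.

The set $C$ and these halfspaces have no common point. By Helly's theorem in $\mathbb R^{p+1}$, the same holds for a subfamily of at most $p+2$ sets. The subfamily includes $C$, since all the halfspaces contain $y_S$. Its halfspaces form the required basis.

(b) If no atom of $S^\star$ is violated, then $V(S^\star)\le\Phi_{S^\star}(x_S)\le\Phi_S(x_S)=V(S)$. ∎

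### C.2 Proof of Proposition 3.2

Fix $\theta$ and $S$, and write $a^\star=a(S)$. By construction, $f_{a^\star}\le0$ on $S$. For a probability vector $\mu$ on the pieces, let $f_\mu=\sum_a\mu_af_a$.

**Claim.** If $\mu$ is supported on ranks at most $\operatorname{rk}(a^\star)$ and $f_\mu\le0$ on $S$, then $\mu$ is the point mass at $a^\star$.

Write $a^\star=(j,W,A)$, or put $j=k+1$ if $a^\star=\top$.

*Step 1: earlier groups.* Consider $j'=1,\dots,j-1$ in turn. We have $\theta_{j'}\in S$. Pieces of group $j'$ are positive at $\theta_{j'}$. Pieces of later groups and $\top$ vanish there, and pieces of earlier groups have weight zero by induction. So group $j'$ has weight zero. This proves the claim if $a^\star=\top$.

*Step 2: the same window.* Every remaining piece in the support has the form $(j,W',A')$ with $W'\supseteq W$, so it is nonnegative on $W$. Since $A=S\cap W$, each of them must vanish on $A$. Thus $A\subseteq A'$. If $W'=W$, the rank condition gives $|A'|\le|A|$, so the piece is $a^\star$. This proves the claim if $W=G_j$.

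*Step 3: larger windows.* Otherwise let $W\cup\{w\}$ be the window preceding $W$. It contains at least $h$ points of $S$, so $w\in S$ and $|A|=h-1$. Hence $A'=A$ for every piece in the support. Those with $W'\ne W$ are positive at $w$, because $w\in W'\setminus A$. But $f_{a^\star}(w)=0$, because $w$ is a neighbor of $W$. Since $f_\mu(w)\le0$, the claim follows.

*Choice of $M$.* For arbitrary $\mu$, let $\mu^>$ be the total weight on ranks above $\operatorname{rk}(a^\star)$, and put
$$E(\mu)=\mu^>+\max_{i\in S_0}\langle d_i,f_\mu\rangle.$$
This function is nonnegative, piecewise linear and independent of $M$. By the claim, it vanishes only at the point mass at $a^\star$. Therefore
$$1-\mu_{a^\star}\le\kappa E(\mu)\quad\text{for all }\mu$$
with some finite $\kappa>0$. To see this, divide the simplex into finitely many polytopes on which $E$ is linear, and choose $\kappa$ to work at their vertices. There are finitely many pairs $(\theta,S)$, so one $\kappa$ serves all of them.

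Take $M>\max\{\kappa,1/\gamma\}$, and let $c=M^{\operatorname{rk}(a^\star)-knh}\le1$. Then $\Phi_S(x_{a^\star})=c$. All pieces have positive first coordinate, and those of higher rank have first coordinate at least $Mc$. So for $\mu_{a^\star}<1$,
$$\Phi_S\Big(\sum_a\mu_ax_a\Big)\ge c\,\mu_{a^\star}+cM\,E(\mu)\ge c\Big(\mu_{a^\star}+\frac M\kappa(1-\mu_{a^\star})\Big)>c.$$
Thus $x_{a^\star}$ is the unique minimizer and $V(S)=c$. Finally, $c=1$ if $a^\star=\top$, and $c\le1/M<\gamma$ otherwise. ∎

### C.3 Proof of Proposition 3.3

By averaging over the random choices, it suffices to treat deterministic procedures.

**A search game.** At any time, each group $j$ is either *found*, meaning that the player knows $\theta_j$, or has a *current block* $I_j\ni\theta_j$ with $|I_j|>H$. Initially $I_j=G_j$. There are two moves.

- *Mark* a new atom. The player learns whether it belongs to $\theta$. If so, its group is found.
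- *Split* a current block $I_j$ that contains at least $h$ marks. The player learns the largest block $J\ni\theta_j$ that has fewer than $h/2$ marks or has size at most $H$. If $|J|\le H$, the player is also told $\theta_j$ and the group is found. Otherwise $J$ becomes the current block.

The player wins when all groups are found.

**Simulating the procedure.** To answer a solve on $S$, mark the unmarked atoms of $S$. The player now knows $\theta\cap S$. If $\theta\subseteq S$, the answer is $x_\top$. Otherwise the player knows the first $j$ with $\theta_j\notin S$, as well as $\theta_1,\dots,\theta_{j-1}$.

If group $j$ is not found and $I_j$ has at least $h$ marks, split it. Now either $\theta_j$ is known or $|S\cap I_j|<h$. In the second case the window of $a(S)$ contains $I_j$, so it lies in the known part of the chain. In both cases the player can compute $x_{a(S)}$ and $V(S)$.

At the end, mark the atoms of the output. If the output contains $\theta$, the player wins.

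The player makes at most $B$ marks and at most $R$ splits. Each split also requires at least $h/2$ new marks in its group since the previous split of that group, or since the start. So there are at most $R'=\min\{R,2B/h\}$ splits.

**A potential on the decision tree.** Let $\psi_j=1$ if group $j$ is found. Otherwise let
$$\psi_j=\sqrt{|I_j|\,(H+m_j)}\ \ge H,$$
where $m_j$ is the number of marks in $I_j$. Put $\Psi=\prod_j\psi_j$. A move changes at most one factor. We bound the sum of that factor over the possible answers.

*Marks.* A mark outside the current blocks has one possible answer and leaves $\Psi$ unchanged. A mark in $I_j$ has at most two answers, whose factors sum to at most
$$1+\sqrt{|I_j|(H+m_j+1)}\le\Big(\frac1H+1+\frac1{2H}\Big)\psi_j\le e^{3/(2H)}\,\psi_j.$$

*Splits.* A resulting block $J$ contributes at most $\sqrt{2H|J|}$. If $|J|\le H$, it accounts for at most $|J|\le\sqrt{H|J|}$ answers, each with factor one. Otherwise it accounts for one answer and has fewer than $H$ marks.

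Every such $J$ lies $t\ge1$ halvings below $I_j$, and its parent has at least $h/2$ marks. So at most $\min\{2^t,x\}$ of these blocks occur at depth $t$, where $x=4m_j/h$. Summing separately over $2^t\le x$ and $2^t>x$ gives
$$\sum_{t\ge1}2^{-t/2}\min\{2^t,x\}\le\frac{2\sqrt x}{1-2^{-1/2}}\le7\sqrt x.$$
The factors after a split therefore sum to at most
$$\sqrt{2H|I_j|}\cdot14\sqrt{m_j/h}\le20\sqrt{H/h}\;\psi_j.$$

**Counting wins.** Give a node reached after $\alpha$ marks and $\sigma$ splits the weight
$$\Psi\cdot e^{-3\alpha/(2H)}\big(20\sqrt{H/h}\big)^{-\sigma}.$$
The children of a node have total weight at most that of the node. The root has weight $(nH)^{k/2}$. A winning leaf has $\Psi=1$, $\alpha\le B$ and $\sigma\le R'$, and it determines $\theta$. So the number of $\theta$ on which the player wins is at most
$$(nH)^{k/2}\,e^{3B/(2H)}\big(20\sqrt{H/h}\big)^{R'}.$$
Divide by $n^k$ and square. ∎

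### C.4 Proof of Theorem 3.1

Use the instances $X_\theta$. By Proposition 3.2 they have the stated properties, and $V(S)>\gamma$ holds exactly when $\theta\subseteq S$. Let $P$ be the probability of this event.

(a) Apply Proposition 3.3 with $H=h$. Since $3+2\ln400<15$, the bounds (1) give
$$P^2\le e^{15B/h}\nu^{-k}\le e^{90B/p}\nu^{-k}\le\nu^{-k/2}.$$

(b) Put $\rho=\nu^{1/\ell}/3000$. The hypothesis implies $B\le kp\,\ell\rho/180$.

If $\rho<1$, then $B\le kp\ln\nu/180$, and part (a) gives $P\le\nu^{-k/4}\le e^{-k\ell/4}$.

If $\rho\ge1$, take $H=\rho h$, which lies in $[h,n)$ by (1). Then $3B/H\le k\ell/10$, and Proposition 3.3 gives
$$P^2\le e^{k\ell/10}(400\rho)^{k(\ell-1)}(\rho/\nu)^k\le e^{k\ell/10}(2/15)^{k\ell}\le e^{-k\ell}.\qquad∎$$

### C.5 Proof of Theorem 4.1

Let $S_1\subseteq\dots\subseteq S_{kL}\subseteq S$ be the designs of the run. Here $\xi_i$ denotes the initial value of counter $i$.

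**Value.** If $V(S_t)=V([N])$ for some $t$, monotonicity gives $V(S)=V([N])$. Otherwise, by Proposition 2.2(b), each of the $kL$ rounds decreases a counter in $S^\star$. These counters initially sum to at most $kL$ and never become negative. Hence $S^\star\subseteq S$, and again $V(S)=V([N])$.

**Pivotal atoms.** For an atom $i$, consider the *run without $i$*, in which $\xi_i$ is replaced by $\infty$ and the other initial counters are unchanged. Call $i$ *pivotal* if this changes the sequence $y_{S_1},\dots,y_{S_{kL}}$.

Choose a basis $T_t$ of each $S_t$, and suppose that $i$ lies in none of them. By induction on $t$, the run without $i$ solves on $S_t\setminus\{i\}$. Indeed, this set contains $T_t$, so the solve gives $y_{S_t}$ and violates the same atoms. Thus $i$ is not pivotal. There are therefore at most $(p+1)kL$ pivotal atoms.

**Admission probability.** Let $v_i$ be the number of rounds in which $i$ is violated in the run without $i$. It is independent of $\xi_i$.

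- If $\xi_i>v_i$, the two runs agree throughout and $i\notin S$.
- If $\xi_i<v_i$, then $i$ is pivotal. Otherwise $i$ would be violated $v_i$ times in the actual run, where it can be violated at most $\xi_i$ times.

For every integer $v\ge0$, the distribution of the counters satisfies
$$\mathbb P(\xi_i\le v)\le\beta^{-L}+\beta\,\mathbb P(\xi_i<v).$$
Conditioning on $v_i$ gives
$$\mathbb P(i\in S)\le\beta^{-L}+\beta\,\mathbb P(i\text{ is pivotal}).$$
Summing over $i$ proves the bound on $\mathbb E|S|$. For $L=\ell-1$ and $\beta=\nu^{1/\ell}$ we have $N\beta^{-L}=kp\beta$, which gives the last statement. ∎

### C.6 Proof of Corollary 4.2

For the upper bounds, run Algorithm 1 and abort if the next design would exceed $5k(p+1)\,\ell\,\nu^{1/\ell}$ atoms. By Markov's inequality this happens with probability at most $1/5$. When solves are unlimited, take $\ell=\lceil\ln\nu\rceil$, so that $\nu^{1/\ell}\le e$.

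For $k\le p/3$, the lower bounds follow from Theorem 3.1, since both of its probability bounds are below $4/5$. For $p/3<k\le p+1$, apply Theorem 3.1(a) with $k_0=\lfloor p/3\rfloor\ge k/6$. A $k_0$-sparse instance is $k$-sparse, and $N/(k_0p)\ge\nu$. ∎
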